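\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\En}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}

\begin{document}

\title{A Near-Linear Time Approximation of Energy Statistics for Change Point Analysis in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy statistics are sensitive to every kind of change in a multivariate distribution. Their direct computation is quadratic in the number $T$ of observations, and the usual random approximations have additive errors that can hide small changes. We obtain relative error guarantees in any dimension $d$. First, consider two distinct distributions with finite $\alpha$th moments, $\alpha\in(0,2)$, and energy distance $\En$, and let $L=1+\log(2E|X-Y|^\alpha/\En)$. A Gaussian projection to $\Oh(L^2/\epsilon^2)$ dimensions preserves $\En$ within a factor $1\pm\epsilon$ with probability $0.9$. For large $L$ and $d$, this order is optimal among all random linear maps chosen independently of the distributions. Second, we construct unbiased random features for the Gaussian kernel that estimate the squared maximum mean discrepancy with small relative error, up to an additive term $\delta$. Their cost is linear in $d$, polylogarithmic in $1/\delta$, and independent of the support and the bandwidth. Consequently, after $\Oh(\epsilon^{-2}dT\,\mathrm{polylog}\,T)$ operations, the energy distance between any two segments of any sequence can be read off with relative error $\epsilon$, with high probability, up to an additive term that is polynomially small on the scale of the data. We conclude with a nearly linear time procedure for multiple change points in independent observations. It is consistent under an $\alpha$th moment alone when the distributions and segment proportions are fixed, and it has finite sample guarantees when the observations are bounded.
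\end{abstract}

\noindent{\bf KEY WORDS:} Dimension reduction; Energy distance; Hypercontractivity; Maximum mean discrepancy; Random features.

\medskip\noindent{\bf Short title: Energy Statistics in Near-Linear Time}

\section{Introduction}

Nonparametric change point analysis looks for changes in the distribution of a sequence without specifying their form. Matteson and James (2014) showed that the energy distance of Sz\'ekely and Rizzo (2005) suits this task. It is defined in every dimension, it needs only a fractional moment, and it vanishes only for equal distributions. The same is true, without the moment, of the maximum mean discrepancy (MMD) for a Gaussian kernel (Gretton et al., 2012), which underlies kernel change point analysis (Garreau and Arlot, 2018).

These methods use all pairs of observations, and Matteson and James identify computation as the limit on the length of the series they can analyze. The cost is hard to remove because the statistics involve cancellation. The energy distance between two samples of size $T$ is a difference of averages of order one, while the values that decide a test are of order $1/T$. A useful approximation must therefore be accurate relative to the divergence itself.

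Most fast methods control an additive error. This applies to incomplete $U$-statistics (Zhang et al., 2017), to averages over one-dimensional projections (Huang and Huo, 2017; Hertrich, 2024), and to random Fourier features (Rahimi and Recht, 2007). Their general guarantees at the scale $1/T$ call for work per observation that is polynomial in $T$. Subquadratic tests with optimal rates are studied by Choi and Kim (2024), Chatalic et al.\ (2025) and Choi et al.\ (2026). Domingo-Enrich et al.\ (2023) reach nearly linear time by compressing the samples, in fixed dimension and under tail conditions.

Relative errors have been studied in the literature on sketching. Johnson and Lindenstrauss (1984) preserve distances between points, and Chen and Phillips (2017) preserve Gaussian kernel distances between points. Neither statement survives cancellation. The closest work to ours is that of Phillips and Tai (2020), who apply the tensor sketch of Ahle et al.\ (2020) to a Taylor expansion of the Gaussian kernel and obtain an almost relative error for the MMD. Their cost is polynomial in the radius of the data, measured in bandwidths. The energy distance mixes all bandwidths, and for those that matter at the scale $1/T$ this radius is polynomial in $T$.

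We remove the dependence on the radius. The proposed features use all $2^t$ signed sums of $t$ Gaussian vectors as Fourier frequencies. These frequencies can be processed together in time polynomial in $t$, and hypercontractivity shows that they are dispersed enough to resolve divergences as small as $e^{-c\sqrt t}$. The same argument shows that random projection preserves the energy distance between distributions, and we prove that the resulting dimension has the optimal order. To our knowledge, these results give the first nearly linear time approximation of the energy distance or the Gaussian MMD, with relative error up to a polynomially small additive term, for arbitrary data in arbitrary dimension.

Section \ref{method} gives the constructions. Section \ref{reduction} proves the upper and lower bounds for projections, and Section \ref{approx} analyzes the features. Section \ref{consistency} treats multiple change points, and Section \ref{conclusion} discusses limitations.

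\section{Methodology}\label{method}

Fix $\alpha\in(0,2)$. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$, as do the constants in $\Oh(\cdot)$. An arithmetic operation, an evaluation of an elementary function, and a draw of a normal or uniform variable each count as one operation. All randomization is independent of the data.

\subsection{Measuring Differences Between Distributions}

Let $X,Y\in\R^d$ be independent, with finite $\alpha$th moments and independent copies $X',Y'$. Let $\nu$ be the law of $X$ minus the law of $Y$, and let $\hat\nu(\omega)=\int e^{i\omega\cdot x}\,\nu(dx)$. The energy distance is
\begin{equation}\label{energy}
\En(X,Y)=2E|X-Y|^\alpha-E|X-X'|^\alpha-E|Y-Y'|^\alpha=-\iint|x-y|^\alpha\,\nu(dx)\,\nu(dy).
\end{equation}
It equals a positive constant, depending only on $d$ and $\alpha$, times $\int|\hat\nu(\omega)|^2|\omega|^{-d-\alpha}d\omega$ (Sz\'ekely and Rizzo, 2005). When $\nu\ne0$, we measure the cancellation in (\ref{energy}) by
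$$L(X,Y)=1+\log\frac{2E|X-Y|^\alpha}{\En(X,Y)}\ \ge\ 1 .$$
For a bounded positive definite kernel $K$ and a finite signed measure $\nu$, write $\|\nu\|_K^2=\iint K(x,y)\,\nu(dx)\,\nu(dy)$. For a difference of two laws this is the squared MMD.

Let $Z_1,\dots,Z_T\in\R^d$ be observations, with $T\ge2$. A \emph{segment} is a nonempty set of consecutive indices. For segments $A$ and $B$, let $\En(A,B)$ be the energy distance between their empirical distributions. If their sizes are $n,m\ge2$, let $\bar w(A)$ be the average of $|Z_i-Z_j|^\alpha$ over $i<j$ in $A$. The statistic of Matteson and James (2014) can then be written
\begin{equation}\label{Q}
\widehat{\mathcal Q}(A,B)=\frac{nm}{n+m}\,\En(A,B)-b(A,B),\qquad b(A,B)=\frac{m\,\bar w(A)+n\,\bar w(B)}{n+m}.
\end{equation}

\subsection{Projecting the Observations}

Let $\zeta$ be standard normal, and put $\kappa=E|\zeta|^\alpha$. For $\theta$ uniform on the unit sphere of $\R^t$, put $\kappa_t=E|\theta_1|^\alpha$. Since $E_\theta|\theta\cdot z|^\alpha=\kappa_t|z|^\alpha$, random vectors $U,V\in\R^t$ with finite $\alpha$th moments satisfy
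\begin{equation}\label{slice}
\kappa_t\,\En(U,V)=E_\theta\,\En(\theta\cdot U,\theta\cdot V).
\end{equation}
Throughout, $G$ is a $t\times d$ matrix of independent standard normal variables. Our projection is
\begin{equation}\label{proj}
\Pi=(\kappa_t/\kappa)^{1/\alpha}\,G .
\end{equation}
The quantity $\En(\Pi X,\Pi Y)$ is always computed with $\Pi$ held fixed.

\subsection{Constructing a Random Feature}\label{feature}

Consider a finite mixture of Gaussian kernels,
\begin{equation}\label{mix}
K(x,y)=\sum_{l}w_l\exp(-r_l^2|x-y|^2/2),\qquad w_l>0,
\end{equation}
with $N$ terms and total weight $W=\sum_lw_l$. Given an accuracy $\delta\in(0,1]$, set $t=\lceil16\log^2(5/\delta)\rceil$. For $u\in\R^t$ define
$$\Psi(u)=\binom{\cos u_1}{\sin u_1}\otimes\cdots\otimes\binom{\cos u_t}{\sin u_t}\in\R^{2^t}.$$
This product map is familiar from tensor network learning (Stoudenmire and Schwab, 2016). If $\theta$ is uniform on the cube $\{\pm t^{-1/2}\}^t$, then
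\begin{equation}\label{cube}
\Psi\Big(\frac{rGx}{\sqrt t}\Big)\cdot\Psi\Big(\frac{rGy}{\sqrt t}\Big)=\prod_{j=1}^t\cos\frac{r\,(G(x-y))_j}{\sqrt t}=E_\theta\exp\{ir\,(G^\top\theta)\cdot(x-y)\}.
\end{equation}
Thus $\Psi$ encodes the $2^t$ frequencies $rG^\top\theta$.

We never form $\Psi(u)$. Following the recursive idea of Ahle et al.\ (2020), we compress it one factor at a time. Let $S_1,\dots,S_t$ be independent $2t\times4t$ matrices with independent columns. Each column has one nonzero entry, a random sign placed independently in a uniformly chosen row (Charikar et al., 2004). Starting from a fixed unit vector $v_0\in\R^{2t}$, compute
$$v_j=S_j\Big(v_{j-1}\otimes\binom{\cos u_j}{\sin u_j}\Big),\qquad j=1,\dots,t.$$
This takes $\Oh(t^2)$ operations. The result is $v_t=S\Psi(u)$, where $S$ is the linear map
\begin{equation}\label{chain}
Sy=S_t(S_{t-1}\otimes I_2)\cdots(S_1\otimes I_{2^{t-1}})(v_0\otimes y).
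\end{equation}
Finally, with independent uniform sign vectors $\sigma_l\in\{\pm1\}^{2t}$, the feature is the bounded function
\begin{equation}\label{xi}
\xi(x)=\sum_l\sqrt{w_l}\ \sigma_l\cdot S\Psi(r_lGx/\sqrt t).
\end{equation}
It can be drawn, and evaluated at a point, in $\Oh(dt+Nt^2)$ operations.

\subsection{Approximating the Energy Statistics}\label{estimator}

Let $\epsilon,\delta,p\in(0,1/2]$. Draw independent copies of $\xi$ in blocks of size $\lceil108/\epsilon^2\rceil$, the number of blocks being the least odd integer above $8\log(1/p)$. The total number of features is $M=\Oh(\epsilon^{-2}\log(1/p))$. To estimate $\|\nu\|_K^2$, average $(\int\xi\,d\nu)^2$ within each block and take the median over blocks, as in Alon et al.\ (1999). We call this the \emph{median estimate}.

For the energy distance, suppose that the support of $\nu$ has diameter at most $D$. Divide the observations by $D$. Put $\beta=\alpha/2$, $c_\beta=\beta/\Gamma(1-\beta)$ and $\eta=1/\{C_0\log(5/\delta)\}$, where $C_0$ is the constant of Lemma \ref{quad} below. Use the mixture (\ref{mix}) with
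\begin{equation}\label{nodes}
w_l=c_\beta\,\eta\,e^{-\beta l\eta},\qquad r_l^2=2e^{l\eta},\qquad l\in\mathbb Z,\quad|l|\le\eta^{-2},
\end{equation}
and features of accuracy $\delta'=\min\{1,\delta/(3W)\}$. Let $\widetilde\En$ be $D^\alpha$ times the median estimate.

For a sequence we take $D=2\max_i|Z_i-\bar Z|$, which lies between the diameter of the data and twice that diameter. If $D=0$, all estimates are zero. We store the cumulative sums of every feature and of its square. For segments $A$ and $B$, the integral $\int\xi\,d\nu$ is a difference of two segment means, so $\widetilde\En(A,B)$ takes $\Oh(M)$ operations. We estimate $\bar w(A)$ in the same way, replacing $(\int\xi\,d\nu)^2$ by the unbiased sample variance of the feature over $A$. Substituting these estimates in (\ref{Q}) gives $\widetilde{\mathcal Q}(A,B)$.

\subsection{Estimating Multiple Change Points}\label{procedure}

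Take $\epsilon=1/2$, $\delta=T^{-2}$ and $p=T^{-5}$, and choose a threshold $\lambda>0$. For $h=1,2,4,\dots$ and $h\le\tau\le T-h$, flag the window $I(h,\tau)=\{\tau-h+1,\dots,\tau+h-1\}$ if
$$h\,\widetilde\En\big((\tau-h,\tau],(\tau,\tau+h]\big)>7\lambda .$$
Examine the flagged windows in order of increasing $h$, and retain each one that is disjoint from those already retained. The centers of the retained windows, $\hat\tau_1<\dots<\hat\tau_{\hat k}$, are the estimated change points. The preference for narrow windows follows Baranowski et al.\ (2019) and Pilliat et al.\ (2023).

\section{Dimension Reduction}\label{reduction}

We first find a dimension that suffices to preserve the energy distance, and then show that its order cannot be improved.

\subsection{A Sufficient Dimension}

Write $\|f\|_q$ for the $L^q$ norm under a standard Gaussian measure, and $f=\sum_{j\ge0}f_j$ for the Hermite decomposition of $f$ by degree. The hypercontractive inequality of Nelson (1973) states that, in any dimension,
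\begin{equation}\label{nelson}
\Big\|\sum_j\varrho^jf_j\Big\|_{q}\le\|f\|_{q'}\qquad\text{if }1<q'\le q<\infty\text{ and }0\le\varrho\le\sqrt{\frac{q'-1}{q-1}}.
\end{equation}
The next lemma is a Gaussian counterpart of the results of Raz (1999) and Klartag and Regev (2011) on sampling the sphere by random subspaces. The use of hypercontractivity follows the latter paper, and (\ref{level}) is a form of the standard level-$j$ inequality (O'Donnell, 2014).

\begin{lem}\label{sampling}
Let $f\ge0$ be a function on $\R^d$ with Gaussian mean $\mu>0$, and suppose that $\|f\|_2\le e^L\mu$, where $L\ge1$. Let $\theta$ be uniform on the unit sphere of $\R^t$ or on $\{\pm t^{-1/2}\}^t$, and put $F(G)=E_\theta f(G^\top\theta)$. Then $EF=\mu$, and the following hold.
\begin{enumerate}
\item[(a)] $EF^2\le2\mu^2\exp(8L^2/t)$.
\item[(b)] There is an absolute constant $C$ such that $P(|F-\mu|>\epsilon\mu)\le2e^{-q}$ whenever $\epsilon\in(0,1)$, $q\ge2$ and $t\ge Cq^2(L^2+q)/\epsilon^2$.
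\end{enumerate}
\end{lem}

\begin{proof}
For a fixed unit vector $\theta$, the coordinates of $G^\top\theta$ are orthonormal linear functions of $G$. Hence $EF=\mu$, and $F_j=E_\theta f_j(G^\top\theta)$ is the Hermite component of $F$ of degree $j$. Let $\theta'$ be an independent copy of $\theta$, and put $\rho=\theta\cdot\theta'$. Given $\theta$ and $\theta'$, the vectors $G^\top\theta$ and $G^\top\theta'$ are standard normal with cross-covariance $\rho I_d$. Therefore
\begin{equation}\label{chaos}
\|F_j\|_2^2=\|f_j\|_2^2\,E\rho^j .
\end{equation}
The variable $\rho$ is symmetric, and $|\rho|\le1$. For even $j$,
\begin{equation}\label{rho}
E\rho^j\le(j-1)!!\,t^{-j/2}\le(j/t)^{j/2}.
\end{equation}
Indeed, on the sphere $E\rho^j=(j-1)!!/\{t(t+2)\cdots(t+j-2)\}$. On the cube, $\rho$ is an average of $t$ independent signs, and replacing the signs by standard normal variables can only increase its even moments.

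Let $0<\varrho\le1$. Apply (\ref{nelson}) with parameter $\sqrt\varrho$ and exponents $1+\varrho$ and $2$, and then H\"older's inequality with $a=2\varrho/(1+\varrho)\le2\varrho$. This gives
\begin{equation}\label{stab}
\sum_j\varrho^j\|f_j\|_2^2\le\|f\|_{1+\varrho}^2\le\big(\mu^{1-a}\|f\|_2^{a}\big)^2\le\mu^2e^{4\varrho L}.
\end{equation}
By (\ref{chaos}) and (\ref{stab}), $EF^2\le\mu^2Ee^{4L|\rho|}\le2\mu^2Ee^{4L\rho}$. By (\ref{rho}), $Ee^{x\rho}\le e^{x^2/(2t)}$, and (a) follows.

For (b), take $\varrho=j/(j+L)$ in (\ref{stab}) to obtain
\begin{equation}\label{level}
\|f_j\|_2^2\le\mu^2\{e^4(1+L/j)\}^j,\qquad j\ge1.
\end{equation}
Let $J$ be the least even integer with $J\ge2L+q$, and put $\gamma=e^4q(\sqrt J+L)/\sqrt t$. If $C$ is large, then $\gamma\le\epsilon/10$. The odd components of $F$ vanish. By (\ref{chaos}), (\ref{rho}) and (\ref{level}), $q^j\|F_j\|_2^2\le\mu^2\gamma^j$ for $2\le j\le J$. Thus (\ref{nelson}), with exponents $2$ and $q$, yields
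$$\Big\|\sum_{j=1}^JF_j\Big\|_q^2\le\sum_{j=2}^J(q-1)^j\|F_j\|_2^2\le2\gamma^2\mu^2 .$$
By Markov's inequality, this sum exceeds $\epsilon\mu/2$ in absolute value with probability at most $(2\sqrt2\gamma/\epsilon)^q\le e^{-q}$. For the remaining components, $\sqrt{J/t}\le\gamma\le\epsilon/(2e)$ gives
$$\Big\|\sum_{j>J}F_j\Big\|_2^2\le\|f\|_2^2\,E\rho^J\le e^{2L}\mu^2\Big(\frac{\epsilon}{2e}\Big)^J\le\Big(\frac{\epsilon\mu}2\Big)^2e^{-q}.$$
Chebyshev's inequality completes the proof.
\end{proof}

\begin{thm}\label{upper}
Let $X,Y\in\R^d$ have distinct laws with finite $\alpha$th moments, and let $\Pi$ be given by (\ref{proj}). There is an absolute constant $C$ such that, for $\epsilon\in(0,1)$, $q\ge2$ and $t\ge Cq^2\{L(X,Y)^2+q\}/\epsilon^2$,
$$P\big(|\En(\Pi X,\Pi Y)-\En(X,Y)|\le\epsilon\,\En(X,Y)\big)\ge1-2e^{-q}.$$
\end{thm}

\begin{proof}
Let $f(\omega)=\En(\omega\cdot X,\omega\cdot Y)\ge0$. By Fubini's theorem its Gaussian mean is $\mu=\kappa\En(X,Y)$. Since $f(\omega)\le2E|\omega\cdot(X-Y)|^\alpha$, Minkowski's inequality gives
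$$\|f\|_2\le2(E|\zeta|^{2\alpha})^{1/2}E|X-Y|^\alpha.$$
By log-convexity of moments, $(E|\zeta|^{2\alpha})^{1/2}/\kappa$ is nondecreasing in $\alpha$, and it equals $\sqrt3<e$ at $\alpha=2$. Hence $\|f\|_2\le e^{L(X,Y)}\mu$. For $\theta$ uniform on the sphere, (\ref{slice}) gives $F(G)=\kappa_t\En(GX,GY)=\kappa\En(\Pi X,\Pi Y)$. Now apply Lemma \ref{sampling}(b).
\end{proof}

Taking $q=3$ gives probability $0.9$ with $t=\Oh(L(X,Y)^2/\epsilon^2)$. This dimension depends on the two laws only through $L(X,Y)$, and the laws need not have finite support. A divergence of order $1/T$ relative to $E|X-Y|^\alpha$ is preserved in $\Oh(\epsilon^{-2}\log^2T)$ dimensions.

\subsection{A Necessary Dimension}

The hard example is a change in one direction that is surrounded by independent noise. As in the lower bound of Kane et al.\ (2011) for Euclidean distances, the direction is chosen at random.

\begin{thm}\label{lower}
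There are constants $c,L_0>0$, depending only on $\alpha$, with the following property. Let $L\ge L_0$ and $\epsilon\in(0,1/4]$, and let $d$ be sufficiently large in terms of $\alpha$, $L$ and $\epsilon$. Suppose that a random $t\times d$ matrix $\Pi$, with any distribution, satisfies
$$P\big(|\En(\Pi X,\Pi Y)-\En(X,Y)|\le\epsilon\,\En(X,Y)\big)\ge0.9$$
for every pair of laws with $L(X,Y)\le L$. Then $t\ge cL^2/\epsilon^2$.
\end{thm}

\begin{proof}
\emph{A univariate pair.} Let $j\ge6$ be an integer, and put $s=1/(8j)$. Let $U$ and $V$ each be $2s$ times a Binomial$(j,1/2)$ variable, conditioned to be even for $U$ and odd for $V$. Both lie in $[0,1/4]$, and their characteristic functions differ by $2\{(1-e^{2isy})/2\}^j$. For independent standard normal $\zeta$ and $\zeta'$, the Fourier formula for $\En$ gives
$$\psi(u):=\En(uU+\zeta,uV+\zeta')=C_\alpha\int_0^\infty\sin^{2j}(suy)\,e^{-y^2}y^{-1-\alpha}\,dy,$$
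where $C_\alpha>0$. Let $\psi_n(u)$ be the same integral with $(suy)^{2n}$ in place of $\sin^{2j}(suy)$. Then
$$m_n:=E\psi_n(\zeta)=\tfrac12C_\alpha\,s^{2n}(2n-1)!!\,\Gamma(n-\alpha/2).$$
For $1\le n<2j$ we have $m_{n+1}/m_n\le8s^2j^2=1/8$, so $m_{2j}\le8^{-j}m_j$. Stirling's formula gives $m_j\ge e^{-Cj}$.

For all real $x$,
$$\sin^{2j}x\ge2^{-j}(x^{2j}-x^{4j}),\qquad x\frac{d}{dx}\sin^{2j}x\ge j\sin^{2j}x-3jx^{4j}.$$
For $|x|\le1$ these follow from $\sin^2x\ge x^2/2$ and $x\cot x\ge1/2$. For $|x|>1$ the first right side is negative, and the second inequality follows from $|\sin x|,|\cos x|\le1$. Put $\mu=E\psi(\zeta)$. Integrating the first inequality gives $\mu\ge2^{-j-1}m_j$. Together with the second, this yields
\begin{equation}\label{psi}
\mu\ge e^{-Cj},\qquad m_{2j}\le2\cdot4^{-j}\mu,\qquad u\psi'(u)\ge j\psi(u)-3j\psi_{2j}(u).
\end{equation}

\emph{A random multivariate pair.} For $g\in\R^d$, let $X_g=Ug+\chi$ and $Y_g=Vg+\chi'$, where $\chi$ and $\chi'$ are independent standard normal vectors. Draw $g$ from $N(0,I_d)$, independently of $\Pi$, and hold it fixed when computing energy distances. By (\ref{slice}), $\kappa_d\En(X_g,Y_g)=E_\theta\psi(|g|\theta_1)$, with $\theta$ uniform on the sphere of $\R^d$.

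As $d\to\infty$, $|g|/\sqrt d\to1$ in probability, and $\sqrt d\,\theta_1$ converges in law to $\zeta$ with bounded moments of each order. The function $\psi$ is continuous and is bounded by the polynomial $\psi_j$. Also $\kappa_d=\kappa/E|g|^\alpha$. Hence, in probability,
\begin{equation}\label{limits}
\kappa_d\,\En(X_g,Y_g)\to\mu,\qquad\kappa_d|g|^\alpha\to\kappa .
\end{equation}
Moreover $E|X_g-Y_g|^\alpha\le(|g|^2+2d)^{\alpha/2}$. By (\ref{psi}), $L(X_g,Y_g)\le C_1j$ with probability tending to one, where $C_1$ depends only on $\alpha$. Choose $j=\lfloor L/C_1\rfloor$, with $L_0\ge1$ large enough that $j\ge6$.

Apply the hypothesis to $(X_g,Y_g)$, and to the point masses at $0$ and $g$, for which $L(0,g)=1$. By (\ref{limits}), each of the events
$$\mathcal A_1=\{|\kappa_d\En(\Pi X_g,\Pi Y_g)-\mu|\le2\epsilon\mu\},\qquad\mathcal A_2=\{\kappa_d|\Pi g|^\alpha\le2\kappa\}$$
fails with probability at most $0.1+o(1)$, uniformly in the law of $\Pi$. For large $d$ we may therefore fix a value of $\Pi$ for which each event has probability at least $3/4$ over $g$. This value is nonzero, because of $\mathcal A_1$.

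\emph{The scale of $\Pi$.} If $\Pi^\top\theta\neq0$, then $\En(\theta\cdot\Pi X_g,\theta\cdot\Pi Y_g)=|\Pi^\top\theta|^\alpha\psi(g\cdot z)$, where $z=\Pi^\top\theta/|\Pi^\top\theta|$. Thus (\ref{slice}) gives
$$H(g):=\kappa_d\,\En(\Pi X_g,\Pi Y_g)=\int\psi(g\cdot z)\,\pi(dz).$$
Here $\pi$ is a measure on the unit vectors in the row space of $\Pi$. It does not depend on $g$, and its mass is
$$a=(\kappa_d/\kappa_t)E_\theta|\Pi^\top\theta|^\alpha=(\kappa_d/\kappa)E|\Pi g|^\alpha.$$
Let $\Sigma=E|\Pi g|^2$, and let $s_i$ be the singular values of $\Pi$. Then
$$P(|\Pi g|^2\le\Sigma/16)\le e\,Ee^{-16|\Pi g|^2/\Sigma}=e\prod_i(1+32s_i^2/\Sigma)^{-1/2}\le e/\sqrt{33}<1/2 .$$
So $\mathcal A_2$ contains a point with $|\Pi g|^2>\Sigma/16$. With Jensen's inequality, this gives $a\le(\kappa_d/\kappa)\Sigma^{\alpha/2}\le32$.

Put $R(g)=\int\psi_{2j}(g\cdot z)\,\pi(dz)$. By (\ref{psi}), $ER=a\,m_{2j}\le64\cdot4^{-j}\mu$. Since $j\ge6$, the event $\mathcal A_3=\{R\le\mu/12\}$ has probability at least $3/4$. Hence $P(\mathcal A_1\cap\mathcal A_3)\ge1/2$.

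\emph{Anticoncentration.} Both $H$ and $R$ depend only on the projection of $g$ on the row space of $\Pi$. Write this projection as $rv$, with $|v|=1$. The length $r$ is independent of $v$ and has a chi distribution with $t'\le t$ degrees of freedom. Fix $v$. Since $R$ is nondecreasing in $r$, the event $\mathcal A_3$ is an initial interval of values of $r$. On this interval, (\ref{psi}) gives
$$\frac{\partial H}{\partial\log r}\ge jH-3jR\ge j(H-\mu/4).$$
Once $H$ reaches $\mu/2$, it therefore increases at rate at least $j\mu/4$ in $\log r$ for the rest of the interval. On $\mathcal A_1$, the value of $H$ lies in a subinterval of $[\mu/2,\infty)$ of length $4\epsilon\mu$. So $\mathcal A_1\cap\mathcal A_3$ confines $\log r$ to an interval of length at most $16\epsilon/j$.

The maximum of the density of $\log r$ is $2(t'/2)^{t'/2}e^{-t'/2}/\Gamma(t'/2)$, which is at most $\sqrt t$ by Stirling's bound. We conclude that $1/2\le16\epsilon\sqrt t/j$, that is, $t\ge j^2/(1024\epsilon^2)$.
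\end{proof}

\section{Approximation}\label{approx}

A projection alone does not remove the quadratic cost, since the projected observations must still be compared. We now analyze the features, first singly and then in combination.

\subsection{A Single Feature}

The following calculation is the usual one for sparse sign matrices and their compositions; compare Ahle et al.\ (2020).

\begin{lem}\label{compress}
For $y\in\R^{2^t}$, the map (\ref{chain}) satisfies $E|Sy|^2=|y|^2$ and $E|Sy|^4\le e|y|^4$.
\end{lem}

\begin{proof}
Consider one factor $S_j\otimes I$, applied to a fixed vector $z$ with blocks $z_1,\dots,z_{4t}$. Let $\varepsilon_a$ and $\iota_a$ be the sign and the row of the nonzero entry in column $a$ of $S_j$. Then
$$|(S_j\otimes I)z|^2=|z|^2+2\sum_{a<b}\varepsilon_a\varepsilon_b\,1\{\iota_a=\iota_b\}\,z_a\cdot z_b .$$
The terms of the sum are centered and uncorrelated. The mean of the left side is therefore $|z|^2$, and its second moment is
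$$|z|^4+\frac2t\sum_{a<b}(z_a\cdot z_b)^2\le(1+1/t)|z|^4.$$
Apply this conditionally to the $t$ independent factors, and use $(1+1/t)^t\le e$.
\end{proof}

\begin{thm}\label{fourth}
Let $K$ be a mixture (\ref{mix}), let $\delta\in(0,1]$, and put $L=\log(5/\delta)$. The feature (\ref{xi}) can be evaluated in $\Oh(dL^2+NL^4)$ operations and satisfies $E\xi(x)\xi(y)=K(x,y)$. For every signed measure $\nu$ on $\R^d$ with $|\nu|(\R^d)\le2$,
$$E\Big(\int\xi\,d\nu\Big)^2=\|\nu\|_K^2,\qquad E\Big(\int\xi\,d\nu\Big)^4\le27\big(\|\nu\|_K^2+W\delta\big)^2 .$$
\end{thm}

\begin{proof}
The cost was counted in Section \ref{feature}. Let $y_l=\int\Psi(r_lGx/\sqrt t)\,\nu(dx)$, and define
$$f(\omega)=\sum_lw_l|\hat\nu(r_l\omega)|^2+W\delta .$$
The Gaussian mean of $f$ is $\mu=\|\nu\|_K^2+W\delta$. Since $W\delta\le f\le5W$, we have $\|f\|_2\le e^L\mu$. Let $F$ be as in Lemma \ref{sampling}, with $\theta$ uniform on the cube. By (\ref{cube}),
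$$\sum_lw_l|y_l|^2=F(G)-W\delta.$$

Given $G$ and $S$, the integral $\int\xi\,d\nu=\sum_l\sqrt{w_l}\,\sigma_l\cdot Sy_l$ is a linear combination of independent signs. Its conditional variance is $V=\sum_lw_l|Sy_l|^2$, and its conditional fourth moment is at most $3V^2$. By Lemma \ref{compress} and Minkowski's inequality,
$$E(V\mid G)=F(G)-W\delta,\qquad E(V^2\mid G)\le e\,F(G)^2 .$$
The first equation gives the second moment, and polarization gives the covariance. Since $t\ge16L^2$, Lemma \ref{sampling}(a) bounds the fourth moment by $6e^{3/2}\mu^2\le27\mu^2$.
\end{proof}

A Gaussian process with covariance $K$ would have fourth moment $3\|\nu\|_K^4$. The feature matches this up to a constant factor and the term $W\delta$, although it can be evaluated at each point separately.

\subsection{Multiple Features}

The passage to the energy distance uses a standard approximation of a power by exponentials (Beylkin and Monz\'on, 2010). We include the version that is needed.

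\begin{lem}\label{quad}
If $C_0$ is sufficiently large in terms of $\alpha$, the following holds for every $\delta\in(0,1]$, with $L=\log(5/\delta)$. The mixture (\ref{nodes}) has $N\le CL^2$ and $W\le e^{CL}$, and
$$\Big|z^\alpha-\sum_lw_l\big(1-e^{-r_l^2z^2/2}\big)\Big|\le\frac\delta{12},\qquad0\le z\le1 .$$
\end{lem}

\begin{proof}
The bounds on $N$ and $W$ are immediate, as is the case $z=0$. The Schwartz function $g(u)=\{1-\exp(-e^u)\}e^{-\beta u}$ has Fourier transform
$$\int g(u)e^{-iyu}\,du=\frac{\Gamma(1-\beta-iy)}{\beta+iy}.$$
This equals $1/c_\beta$ at $y=0$, and it is $\Oh(e^{-|y|})$ by Stirling's formula. By Poisson summation, the sum in the statement, extended over all $l\in\mathbb Z$, equals
$$z^\alpha c_\beta\,\eta\sum_{l\in\mathbb Z}g(l\eta+\log z^2)=z^\alpha\{1+\Oh(e^{-1/\eta})\}.$$
For $z\le1$, the $l$th term is at most $c_\beta\eta\min\{e^{-\beta l\eta},e^{(1-\beta)l\eta}\}$. The terms with $|l|>\eta^{-2}$ therefore contribute $\Oh(e^{-c/\eta})$. Since $1/\eta=C_0L$, the total error is at most $\delta/12$ when $C_0$ is large.
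\end{proof}

\begin{thm}\label{pair}
Let $\epsilon,\delta,p\in(0,1/2]$, and put $L=\log(5/\delta)$. Let $\nu$ be the difference of the laws of $X,Y\in\R^d$, and use $M=\Oh(\epsilon^{-2}\log(1/p))$ features as in Section \ref{estimator}.
\begin{enumerate}
\item[(a)] Let $K(x,y)=\exp(-r^2|x-y|^2/2)$, with any $r>0$. With probability at least $1-p$, the median estimate is within $\epsilon(\|\nu\|_K^2+\delta)$ of $\|\nu\|_K^2$. The features cost $\Oh(M(dL^2+L^4))$ operations per point.
\item[(b)] Suppose that $X$ and $Y$ take values in a common set of diameter at most $D$. With probability at least $1-p$,
$$|\widetilde\En-\En(X,Y)|\le\epsilon\,\En(X,Y)+\delta D^\alpha .$$
The features cost $\Oh(M(dL^2+L^6))$ operations per point.
\end{enumerate}
\end{thm}

\begin{proof}
Consider any mixture $K$, with features of accuracy $\delta'$. By Theorem \ref{fourth} and Chebyshev's inequality, a block average is within $\epsilon(\|\nu\|_K^2+W\delta')$ of $\|\nu\|_K^2$ with probability at least $3/4$. By Hoeffding's inequality, the median of $n$ blocks fails to satisfy this bound with probability at most $e^{-n/8}\le p$. Taking $N=W=1$ and $\delta'=\delta$ proves (a).

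For (b), we may assume that $D=1$. Since $\nu(\R^d)=0$ and $|\nu|(\R^d)\le2$, Equation (\ref{energy}) and Lemma \ref{quad} give $|\En(X,Y)-\|\nu\|_K^2|\le\delta/3$. Also $W\delta'\le\delta/3$, so the total error is at most $\epsilon\En(X,Y)+\delta$. The cost follows from $N=\Oh(L^2)$ and $\log(5/\delta')=\Oh(L)$.
\end{proof}

The next theorem makes no assumption on how the observations were generated.

\begin{thm}\label{segments}
Let $Z_1,\dots,Z_T$ be any points of $\R^d$. Let $\epsilon,\delta\in(0,1/2]$, $p=T^{-5}$ and $L=\log(5/\delta)$. The construction of Section \ref{estimator} takes
$$\Oh\big(\epsilon^{-2}\,T\log T\,(dL^2+L^6)\big)$$
operations, after which each estimate takes $\Oh(\epsilon^{-2}\log T)$ operations. With probability at least $1-1/T$, simultaneously for all segments $A$ and $B$,
\begin{align}
|\widetilde\En(A,B)-\En(A,B)|&\le\epsilon\,\En(A,B)+\delta D^\alpha,\label{allE}\\
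|\widetilde{\mathcal Q}(A,B)-\widehat{\mathcal Q}(A,B)|&\le\epsilon\{\widehat{\mathcal Q}(A,B)+2b(A,B)\}+T\delta D^\alpha,\label{allQ}
\end{align}
where (\ref{allQ}) applies to segments of size at least two.

Suppose in addition that unequal observations are at distance at least $D_*>0$, and that $\delta\le c\,\epsilon\,T^{-5}(D_*/D)^\alpha$. Then the right side of (\ref{allE}) may be replaced by $2\epsilon\,\En(A,B)$.
\end{thm}

\begin{proof}
The costs follow from Theorem \ref{pair}(b) and the use of cumulative sums. The same theorem gives (\ref{allE}) for each pair with probability at least $1-p$.

Assume that $D=1$. The sample variance of $\xi$ over $A$ is the average of $\{\xi(Z_i)-\xi(Z_j)\}^2/2$ over $i<j$ in $A$. By Lemma \ref{quad}, its mean $\mu_A$ is within $\delta/12$ of $\bar w(A)$. By Theorem \ref{fourth} and Minkowski's inequality, its second moment is at most $27(\mu_A+W\delta')^2$. The proof of Theorem \ref{pair} then shows that $\bar w(A)$ is estimated to within $\epsilon\bar w(A)+\delta$, with probability at least $1-p$. There are at most $T^4$ segments and pairs of segments in total. A union bound and (\ref{Q}) give (\ref{allE}) and (\ref{allQ}).

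For the last claim we use a crude lower bound for distance matrices; see Ball (1992) for sharper bounds when $\alpha=1$. Let $a_z$ be the mass that the difference of the two empirical laws assigns to the point $z$. If every $a_z$ is zero, then $\widetilde\En(A,B)=\En(A,B)=0$. Otherwise some $|a_z|$ is at least $T^{-2}$. The identity $y^\beta=c_\beta\int_0^\infty(1-e^{-sy})s^{-1-\beta}ds$ gives
$$\En(A,B)=c_\beta\int_0^\infty\sum_{z,z'}a_za_{z'}e^{-s|z-z'|^2}\,s^{-1-\beta}\,ds .$$
The double sum is nonnegative for every $s$. For $s\ge\log(2T)/D_*^2$, the exponentials with $z\ne z'$ are at most $1/(2T)$, so the double sum is at least $\frac12\sum_za_z^2\ge T^{-4}/2$. Hence $\En(A,B)\ge cT^{-5}D_*^\alpha$, and $\delta D^\alpha\le\epsilon\En(A,B)$.
\end{proof}

When $\delta$ is a fixed negative power of $T$, the cost is $\Oh(\epsilon^{-2}T(d\log^3T+\log^7T))$. Neither the features nor $D$ depend on the order of the observations. A permutation test of exchangeability based on the approximate statistics therefore keeps its level, and each permutation requires only new cumulative sums.

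\section{Consistency}\label{consistency}

We now return to the procedure of Section \ref{procedure}. It examines $\Oh(T\log T)$ windows. Each requires $\Oh(\log T)$ operations if the retained windows are kept in a search tree. By Theorem \ref{segments}, the total cost is $\Oh(T(d\log^3T+\log^7T))$, whatever the number of change points.

\begin{asm}\label{model}
The observations $Z_1,\dots,Z_T\in\R^d$ are independent, with finite $\alpha$th moments. There are integers $0=\tau_0<\tau_1<\dots<\tau_{k+1}=T$, with $k\ge0$, such that $Z_i$ has law $P_j$ for $\tau_j<i\le\tau_{j+1}$. For $1\le j\le k$, the energy distance $\Delta_j$ between $P_{j-1}$ and $P_j$ is positive. We write $\Lambda_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)$.
\end{asm}

By Schoenberg (1938), there is a map $\phi$ from $\R^d$ to a separable Hilbert space such that $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=2|x-y|^\alpha$. It follows from (\ref{energy}) that $\En(X,Y)=\|E\phi(X)-E\phi(Y)\|^2$. Put $e_i=\phi(Z_i)-E\phi(Z_i)$.

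\begin{lem}\label{determ}
Under Assumption \ref{model}, suppose that all segments $A$ and $B$ satisfy
\begin{equation}\label{good}
\Big\|\sum_{i\in A}e_i\Big\|^2\le\lambda|A|,\qquad|\widetilde\En(A,B)-\En(A,B)|\le\frac12\En(A,B)+\frac\lambda T .
\end{equation}
If $\Lambda_j\ge\max(3,216\lambda/\Delta_j)$ for every $j$, then $\hat k=k$ and $|\hat\tau_j-\tau_j|\le72\lambda/\Delta_j$ for every $j$.
\end{lem}

\begin{proof}
If $I(h,\tau)$ contains no change point, the observations in its two segments have a common law. Then (\ref{good}) gives $h\En\le4\lambda$ and $h\widetilde\En\le7\lambda$. So every flagged window contains a change point. The retained windows are disjoint, and hence $\hat k\le k$.

Let $h_j$ be the least of $1,2,4,\dots$ for which $h_j\Delta_j>36\lambda$. Then $h_j\le\max(1,72\lambda/\Delta_j)\le\Lambda_j/3$. For the window $I(h_j,\tau_j)$, the triangle inequality gives
$$\sqrt{h_j\En}\ge\sqrt{h_j\Delta_j}-2\sqrt\lambda>4\sqrt\lambda.$$
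Thus $h_j\widetilde\En>7\lambda$, and the window is flagged. It therefore meets a retained window, possibly itself, with $h\le h_j$. Every point of that retained window is at distance less than $3h_j\le\Lambda_j$ from $\tau_j$. The window must contain a change point, so it contains $\tau_j$ and no other. Hence $\hat k=k$, and the center of this window is within $h_j-1\le72\lambda/\Delta_j$ of $\tau_j$.
\end{proof}

\begin{thm}\label{cp}
Suppose that Assumption \ref{model} holds.
\begin{enumerate}
\item[(a)] Let the observations take values in a set of diameter at most $D_0$, and set $\lambda=16D_0^\alpha\log T$. If $\Lambda_j\Delta_j\ge216\lambda$ for every $j$, then with probability at least $1-2/T$,
$$\hat k=k\qquad\text{and}\qquad|\hat\tau_j-\tau_j|\le72\lambda/\Delta_j\quad\text{for every }j.$$
\item[(b)] Let $k$ and $P_0,\dots,P_k$ be fixed, and let $\tau_j=\lfloor\gamma_jT\rfloor$ for fixed $0<\gamma_1<\dots<\gamma_k<1$. Set $\lambda=T^{2/3}(1+\max_i|Z_i|^\alpha)^{1/3}$. Then, as $T\to\infty$, $P(\hat k=k)\to1$ and $\hat\tau_j/T\to\gamma_j$ in probability for every $j$.
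\end{enumerate}
\end{thm}

\begin{proof}
Apply Theorem \ref{segments} conditionally on the data. With probability at least $1-1/T$, the second condition in (\ref{good}) holds provided that $D^\alpha\le T\lambda$.

In case (a), $D^\alpha\le4D_0^\alpha\le\lambda$. Also $\Delta_j\le2D_0^\alpha$, so $\Lambda_j\ge3$. Theorem 3.5 of Pinelis (1994) states that a sum of $n$ independent centered vectors in a Hilbert space, each of norm at most $R$, has norm at least $x$ with probability at most $2\exp\{-x^2/(2nR^2)\}$. Here $R^2=2D_0^\alpha$, so the first condition in (\ref{good}) fails for a given segment with probability at most $2T^{-4}$. A union bound over at most $T^2$ segments, and Lemma \ref{determ}, give the claim.

In case (b), put $B_T=1+\max_i|Z_i|^\alpha$. There are finitely many laws, each with a finite $\alpha$th moment, so $B_T/T\to0$ in probability. Hence $\lambda/T=(B_T/T)^{1/3}\to0$ in probability. Also $D^\alpha\le16B_T\le T\lambda$ with probability tending to one.

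Since $B_T\ge1$, $\max_i\|e_i\|$ is at most $\sqrt{B_T}$ times a constant depending on the laws. The variances $E\|e_i\|^2$ are bounded, so Doob's inequality gives $\max_{n\le T}\|\sum_{i\le n}e_i\|=\Oh_P(\sqrt T)$. Therefore
$$\max_A\frac{\|\sum_{i\in A}e_i\|^2}{\lambda|A|}\le\frac2\lambda\,\max_i\|e_i\|\,\max_{n\le T}\Big\|\sum_{i\le n}e_i\Big\|=(B_T/T)^{1/6}\,\Oh_P(1),$$
which tends to zero in probability. Each $\Lambda_j$ is of order $T$. The conditions of Lemma \ref{determ} thus hold with probability tending to one, and its error bound is $o_P(T)$.
\end{proof}

In part (a), the dimension, the laws and the number of changes may all vary with $T$. The conditions and errors have the same form as those obtained by Wang et al.\ (2020) for changes in a univariate mean. Part (b) is the model of Matteson and James (2014).

\section{Conclusion}\label{conclusion}

The cancellation in an energy statistic can be handled at a cost that is polylogarithmic in its severity. For linear projections chosen independently of the distributions, the required dimension is of order $L^2/\epsilon^2$ when $L$ and $d$ are large. For computation, a polylogarithmic number of Gaussian vectors generates enough frequencies to approximate all segment statistics of a sequence, up to a small relative error and a polynomially small additive one. Once the features have been computed, a search for changes in distribution becomes a search for changes in the means of $\Oh(\log T)$ scalar series.

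These results have three limitations. The constants and logarithmic factors have not been optimized, and we make no claim about speed at moderate sample sizes. The error in (\ref{allQ}) includes the term $2\epsilon b(A,B)$, so a small $\epsilon$ is needed to reproduce the power of the exact test when its null fluctuations are much smaller than $b(A,B)$, as can happen in high dimension. Finally, the E-Divisive search of Matteson and James inspects a quadratic number of candidates, however quickly each is evaluated. Our nearly linear bound for change point estimation applies to the multiscale search of Section \ref{procedure}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., and Zandieh, A. (2020), ``Oblivious Sketching of High-Degree Polynomial Kernels,'' in \emph{Proceedings of SODA}.

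Alon, N., Matias, Y., and Szegedy, M. (1999), ``The Space Complexity of Approximating the Frequency Moments,'' \emph{Journal of Computer and System Sciences}, 58, 137--147.

Ball, K. (1992), ``Eigenvalues of Euclidean Distance Matrices,'' \emph{Journal of Approximation Theory}, 68, 74--82.

Baranowski, R., Chen, Y., and Fryzlewicz, P. (2019), ``Narrowest-Over-Threshold Detection of Multiple Change Points and Change-Point-Like Features,'' \emph{Journal of the Royal Statistical Society, Series B}, 81, 649--672.

Beylkin, G., and Monz\'on, L. (2010), ``Approximation by Exponential Sums Revisited,'' \emph{Applied and Computational Harmonic Analysis}, 28, 131--149.

Charikar, M., Chen, K., and Farach-Colton, M. (2004), ``Finding Frequent Items in Data Streams,'' \emph{Theoretical Computer Science}, 312, 3--15.

Chatalic, A., Letizia, M., Schreuder, N., and Rosasco, L. (2025), ``A Scalable Nystr\"om-Based Kernel Two-Sample Test with Permutations,'' arXiv:2502.13570.

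Chen, D., and Phillips, J. M. (2017), ``Relative Error Embeddings of the Gaussian Kernel Distance,'' in \emph{Proceedings of ALT}.

Choi, I., and Kim, I. (2024), ``Computational-Statistical Trade-off in Kernel Two-Sample Testing with Random Fourier Features,'' arXiv:2407.08976.

Choi, I., Pandey, S., and Sarkar, P. (2026), ``Minimax-Optimal Kernel Two-sample Testing in Sub-quadratic Time,'' arXiv:2612.05470.

Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2023), ``Compress Then Test: Powerful Kernel Testing in Near-linear Time,'' in \emph{Proceedings of AISTATS}.

Garreau, D., and Arlot, S. (2018), ``Consistent Change-Point Detection with Kernels,'' \emph{Electronic Journal of Statistics}, 12, 4440--4486.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B., and Smola, A. (2012), ``A Kernel Two-Sample Test,'' \emph{Journal of Machine Learning Research}, 13, 723--773.

Hertrich, J. (2024), ``Fast Kernel Summation in High Dimensions via Slicing and Fourier Transforms,'' \emph{SIAM Journal on Mathematics of Data Science}, 6.

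Huang, C., and Huo, X. (2017), ``An Efficient and Distribution-Free Two-Sample Test Based on Energy Statistics and Random Projections,'' arXiv:1707.04602.

Johnson, W. B., and Lindenstrauss, J. (1984), ``Extensions of Lipschitz Mappings into a Hilbert Space,'' \emph{Contemporary Mathematics}, 26, 189--206.

Kane, D., Meka, R., and Nelson, J. (2011), ``Almost Optimal Explicit Johnson--Lindenstrauss Families,'' in \emph{Proceedings of APPROX/RANDOM}.

Klartag, B., and Regev, O. (2011), ``Quantum One-Way Communication Can Be Exponentially Stronger Than Classical Communication,'' in \emph{Proceedings of STOC}.

Matteson, D. S., and James, N. A. (2014), ``A Nonparametric Approach for Multiple Change Point Analysis of Multivariate Data,'' \emph{Journal of the American Statistical Association}, 109, 334--345; arXiv:1306.4933.

Nelson, E. (1973), ``The Free Markoff Field,'' \emph{Journal of Functional Analysis}, 12, 211--227.

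O'Donnell, R. (2014), \emph{Analysis of Boolean Functions}, Cambridge University Press.

Phillips, J. M., and Tai, W. M. (2020), ``The GaussianSketch for Almost Relative Error Kernel Distance,'' in \emph{Proceedings of APPROX/RANDOM}.

Pilliat, E., Carpentier, A., and Verzelen, N. (2023), ``Optimal Multiple Change-Point Detection for High-Dimensional Data,'' \emph{Electronic Journal of Statistics}, 17.

Pinelis, I. (1994), ``Optimum Bounds for the Distributions of Martingales in Banach Spaces,'' \emph{Annals of Probability}, 22, 1679--1706.

Rahimi, A., and Recht, B. (2007), ``Random Features for Large-Scale Kernel Machines,'' in \emph{Advances in Neural Information Processing Systems}, 20.

Raz, R. (1999), ``Exponential Separation of Quantum and Classical Communication Complexity,'' in \emph{Proceedings of STOC}.

Schoenberg, I. J. (1938), ``Metric Spaces and Positive Definite Functions,'' \emph{Transactions of the American Mathematical Society}, 44, 522--536.

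Stoudenmire, E. M., and Schwab, D. J. (2016), ``Supervised Learning with Tensor Networks,'' in \emph{Advances in Neural Information Processing Systems}, 29.

Sz\'ekely, G. J., and Rizzo, M. L. (2005), ``Hierarchical Clustering via Joint Between-Within Distances: Extending Ward's Minimum Variance Method,'' \emph{Journal of Classification}, 22, 151--183.

Wang, D., Yu, Y., and Rinaldo, A. (2020), ``Univariate Mean Change Point Detection: Penalization, CUSUM and Optimality,'' \emph{Electronic Journal of Statistics}, 14, 1917--1961.

Zhang, W., James, N. A., and Matteson, D. S. (2017), ``Pruning and Nonparametric Multiple Change Point Detection,'' arXiv:1709.06421.

\endgroup
\end{document}
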